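# A Short Proof of the Universal Consistency of Strongly Regularized Multi-class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of a theorem of Doğan, Glasmachers, and Igel: with a Gaussian kernel and strong regularization, five multi-class support vector machines (SVMs) are universally consistent, although three of them use a loss that is not Fisher consistent. The original argument solves the dual training problem and then cites the universal consistency of kernel rules, where most of the work lies. We use neither duality nor any existing consistency theorem. Completing a square solves all five training problems at once. The risk of the solution is then controlled by one counting estimate and one second-moment inequality. The proof needs no assumption on the distribution and yields almost sure convergence.

**Keywords:** support vector machines, multi-class classification, universal consistency, kernel rules

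## 1. Introduction

The hinge loss of the binary support vector machine (SVM) can be extended to several classes in many ways. Doğan et al. (2016) brought these extensions into a common framework and asked which of them lead to universally consistent classifiers. Their main result on this question (their Theorem 8) covers the machines of Weston and Watkins (WW) and of Lee, Lin, and Wahba (LLW), maximum margin regression (MMR), the one-versus-all scheme (OVA), and their own absolute margin, total sum machine (ATS). It shows that a consistent SVM does not need a Fisher consistent loss.

Their proof has two parts. First, the dual problem shows that each machine predicts by a kernel-weighted vote when the regularization is strong. Second, the consistency of this vote is taken from Theorem 10.1 of Devroye et al. (1996), which goes back to Devroye and Krzyżak (1989). The second part is by far the harder one, so a simplification has to include it. We prove both parts.

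Several of the ideas we use come from earlier work. For two classes, van Rooyen et al. (2015) showed that a strongly regularized hinge loss can be replaced by a linear loss. Our first step is the multi-class form of their observation. The closest predecessor of our second step is the proof of Devroye et al. (1996), from which we keep the normalization by the expected kernel mass and the use of McDiarmid's inequality. Bounding the reciprocal of that mass by a covering goes back to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Decomposing a kernel into indicators of balls is a standard device, used in this context by Greblicki et al. (1984). Collins et al. (2020) apply Lusin's theorem to nearest neighbor rules, where they extend the class probabilities continuously from a compact set and estimate the resulting errors.

Our simplification is that the class probabilities need not be approximated or extended at all. We restrict only the *test* point to a Lusin set and integrate over it first. The resulting integral tends to zero for *every* position of the training point. One application of dominated convergence then replaces the usual splitting into approximation, smoothing, and tail errors.

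Section 2 states the theorem and solves the training problems. Section 3 proves consistency, and Section 4 compares the argument with earlier ones.

## 2. A Common Form for Five Multi-class SVMs

Let $X\subset\mathbb R^p$ and $Y=\{1,\dots,d\}$. The training data $(x_1,y_1),\dots,(x_\ell,y_\ell)$ are drawn independently from a Borel distribution $P$ on $X\times Y$, which we regard as a distribution on $\mathbb R^p\times Y$. The risk of a hypothesis $h$ is $\mathcal R(h)=P\{h(x)\ne y\}$, and $\mathcal R^*$ is the Bayes risk. We write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis of $\mathbb R^d$ and $\mathbf 1$ for their sum, and we set $[t]_+=\max\{0,t\}$.

### 2.1 Loss Functions

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,z)=\exp(-\gamma\|x-z\|^2)$. Each machine minimizes

$$
\Phi(f)=\frac12\|f\|^2+C\sum_{i=1}^{\ell}\sum_{a\in A_{y_i}}\big[1-\langle a,f(x_i)\rangle\big]_+ \tag{1}
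$$

over $f\in\mathcal H^d$, where $\|f\|^2=\sum_c\|f_c\|^2$. Some machines also impose the sum-to-zero constraint $\sum_c f_c=0$. The lists $A_y$ of vectors in $\mathbb R^d$ are given in Table 1. They reproduce the losses of Doğan et al. (2016) with the same scaling.

The prediction $h_\ell(x)$ is the index of a largest component of the minimizer at $x$. Ties may be broken by any measurable rule or at random. As in the original proof, the hypotheses have no offset term. Section 3.3 shows that the theorem would be false otherwise.

| machine | vectors in $A_y$ | their sum | sum-to-zero constraint |
|---|---|---|---|
| MMR | $\mathbf e_y$ | $\mathbf e_y$ | yes |
| WW | $\frac12(\mathbf e_y-\mathbf e_c)$ for $c\ne y$ | $\frac d2\mathbf e_y-\frac12\mathbf 1$ | optional |
| LLW | $-\mathbf e_c$ for $c\ne y$ | $\mathbf e_y-\mathbf 1$ | yes |
| ATS | $\mathbf e_y$, and $-\mathbf e_c$ for $c\ne y$ | $2\mathbf e_y-\mathbf 1$ | yes |
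| OVA | $\mathbf e_y$, and $-\mathbf e_c$ for $c\ne y$ | $2\mathbf e_y-\mathbf 1$ | no |

*Table 1: The five machines written in the form (1).*

All we need from the table is that each $A_y$ consists of at most $d$ vectors of Euclidean norm at most one, and that

$$
\sum_{a\in A_y}a=\alpha\,\mathbf e_y-\beta\,\mathbf 1\qquad\text{with $\alpha>0$ and $\beta$ independent of $y$.} \tag{2}
$$

**Theorem 1 (Doğan et al., 2016, Theorem 8)** *Assume $0<C(\ell)\le 1/(d\ell)$, $\gamma(\ell)\to\infty$, and $\ell\,\gamma(\ell)^{-p/2}\to\infty$. Then each machine in Table 1 is universally consistent: for every $P$, we have $\mathcal R(h_\ell)\to\mathcal R^*$ in expectation, in probability, and almost surely.*

### 2.2 Solution of the Primal Problem

**Lemma 2** *If $0<C\le1/(d\ell)$, then each machine predicts the index of a largest component of the vote $\sum_i k(x,x_i)\,\mathbf e_{y_i}$.*

**Proof** If the sum-to-zero constraint is imposed, replace every $a$ by its orthogonal projection onto $\mathbf 1^\perp$. This leaves $\Phi$ unchanged on feasible functions, increases no norm, and preserves (2) with a different $\beta$. With or without the constraint, the function

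$$
g=C\sum_{i=1}^{\ell}\sum_{a\in A_{y_i}}k(\cdot,x_i)\,a
$$

is then feasible. From $[t]_+\ge t$ and the reproducing property we obtain

$$
\Phi(f)\ \ge\ \frac12\|f\|^2-\langle f,g\rangle+C\sum_i|A_{y_i}|\ =\ \frac12\|f-g\|^2+\text{const}.
$$

Equality holds at $f=g$, because $\langle a,g(x_i)\rangle\le\|g(x_i)\|\le C\ell d\le1$. Hence $g$ is the unique minimizer. By (2), $g(x)$ is a positive multiple of the vote plus a multiple of $\mathbf 1$. ■

## 3. Consistency of the Kernel Vote

Let $\mu$ be the distribution of the input. Let $\eta(x)=(P(c\mid x))_{c\in Y}$ be the vector of class probabilities, chosen as a Borel map from $\mathbb R^p$ to the probability simplex. Beyond basic integration theory, we use two standard facts. The second is needed only for almost sure convergence.

- *Lusin's theorem* (Dudley, 2002, Section 7.5). For every Borel probability measure $\mu$ on $\mathbb R^p$, Borel map $\eta:\mathbb R^p\to\mathbb R^d$, and $\varepsilon>0$, there is a compact set $F$ with $\mu(F)\ge1-\varepsilon$ such that $\eta|_F$ is continuous.
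- *McDiarmid's inequality* (McDiarmid, 1989). Let $J$ be a function of $\ell$ independent random variables. If changing any one of them changes $J$ by at most $\delta$, then $\Pr\{J\ge\mathbb EJ+t\}\le\exp(-2t^2/(\ell\delta^2))$ for all $t>0$.

### 3.1 A Counting Estimate

Define the kernel mass $m$, a measure $\lambda$, and the normalized vote $\hat\eta$ by

$$
m(x)=\int k(x,z)\,d\mu(z)>0,\qquad d\lambda=\frac{d\mu}{m},\qquad \hat\eta(x)=\frac1{\ell\,m(x)}\sum_{i=1}^{\ell}k(x,x_i)\,\mathbf e_{y_i}.
$$

All three depend on $\gamma$. The measure $\lambda$ obeys a growth bound that is independent of $\mu$. To state it, let $B(z,r)$ be the closed ball with center $z$ and radius $r$, and put

$$
\omega(t)=e^{p-t}\big(1+2\sqrt t\big)^p,\qquad \rho=\int_0^\infty\omega(t)\,dt<\infty .
$$

**Lemma 3** *For all $z\in\mathbb R^p$, all $r>0$, and all Borel functions $\psi\ge0$,*

$$
\lambda\big(B(z,r)\big)\le e^p\big(1+2r\sqrt\gamma\big)^p, \tag{3}
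$$

$$
\int k(x,z)\,\psi(x)\,d\lambda(x)\le\int_0^\infty\omega(t)\sup_{B(z,\sqrt{t/\gamma})}\psi\ \,dt . \tag{4}
$$

**Proof** On a cube $Q$ of side $\gamma^{-1/2}$ we have $m\ge e^{-p}\mu(Q)$, so $\lambda(Q)\le e^p$. The ball $B(z,r)$ is covered by $\lceil2r\sqrt\gamma\rceil^p$ such cubes, which gives (3). Since $k(x,z)=\int_{\gamma\|x-z\|^2}^\infty e^{-t}dt$, the left side of (4) equals $\int_0^\infty e^{-t}\int_{B(z,\sqrt{t/\gamma})}\psi\,d\lambda\,dt$. Now apply (3). ■

### 3.2 Universal Consistency

**Proof of Theorem 1** Fix $\varepsilon>0$ and take $F$ from Lusin's theorem. By Lemma 2, the class $h_\ell(x)$ maximizes $\hat\eta_c(x)$. Therefore $\max_c\eta_c(x)-\eta_{h_\ell(x)}(x)$ is at most $2\|\hat\eta(x)-\eta(x)\|$. It is also at most one. Integrating the first bound over $F$ and the second over its complement gives

$$
0\le\mathcal R(h_\ell)-\mathcal R^*\le\varepsilon+2J_\ell,\qquad\text{where } J_\ell=\int_F\|\hat\eta-\eta\|\,d\mu . \tag{5}
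$$

The vector $\hat\eta(x)$ is an average of $\ell$ independent vectors. Each has second moment at most $1/m(x)$, because $k^2\le k$. Their common mean is the average of $\eta(z)$ under the probability measure $k(x,z)\,d\mu(z)/m(x)$. The bias-variance decomposition and Jensen's inequality yield

$$
\mathbb E\|\hat\eta(x)-\eta(x)\|^2\le\frac1{m(x)}\left(\frac1\ell+\int k(x,z)\,\|\eta(x)-\eta(z)\|^2\,d\mu(z)\right).
$$

Let $\psi_z(x)=\|\eta(x)-\eta(z)\|^2$ for $x\in F$, and $\psi_z(x)=0$ otherwise. We integrate over $x\in F$ and use the Cauchy-Schwarz inequality on the left and Tonelli's theorem on the right:

$$
(\mathbb EJ_\ell)^2\le\frac{\lambda(F)}{\ell}+\int\left[\int k(x,z)\,\psi_z(x)\,d\lambda(x)\right]d\mu(z). \tag{6}
$$

Since $F$ is bounded, (3) shows that the first term is $O(\gamma^{p/2}/\ell)$, which tends to zero.

For the second term, note that $0\le\psi_z\le2$ and $\psi_z(z)=0$. Moreover, *$\psi_z$ is continuous at $z$ for every $z\in\mathbb R^p$.* For $z\in F$ this is the continuity of $\eta|_F$. For $z\notin F$ the function vanishes near $z$, because $F$ is closed. Thus, for $\psi=\psi_z$ and each fixed $t$, the supremum in (4) is at most $2$ and tends to zero as $\gamma\to\infty$. By dominated convergence, the bracket in (6) tends to zero for every $z$. It is bounded by $2\rho$, so its integral tends to zero as well.

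Hence $\mathbb EJ_\ell\to0$. Since $\varepsilon$ in (5) was arbitrary, the risk converges to $\mathcal R^*$ in expectation and in probability.

For almost sure convergence, apply (4) with $\psi=1$. It shows that replacing $(x_i,y_i)$ by $(x_i',y_i')$ changes $J_\ell$ by at most

$$
\frac1\ell\int\big(k(x,x_i)+k(x,x_i')\big)\,d\lambda(x)\le\frac{2\rho}{\ell}.
$$

McDiarmid's inequality gives $\Pr\{J_\ell\ge\mathbb EJ_\ell+t\}\le\exp(-\ell t^2/(2\rho^2))$, so $J_\ell\to0$ almost surely by the Borel-Cantelli lemma. Using (5) with $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ■

The set $F$ does three jobs. Its boundedness controls the variance, the continuity of $\eta|_F$ handles training points inside $F$, and its closedness handles training points outside $F$.

### 3.3 The Offset Term

The framework of Doğan et al. (2016) allows hypotheses with or without an unregularized offset, and their Theorem 8 does not say which is meant. Its proof uses a box-shaped dual feasible region, which is the case without offset. The following example, which is not part of the proof above, shows that this is the only valid reading.

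**Proposition 4** *With unregularized offsets, Theorem 1 fails for each of the five machines.*

**Proof** Let $d=2$, $X=\{0,1\}$, and $C=1/(2\ell^2)$. Give probability $2/3$ to $(x,y)=(0,1)$ and $1/3$ to $(x,y)=(1,2)$, so that $\mathcal R^*=0$. For two classes, each machine is a binary SVM with regularization parameter $C'\in\{C/2,C\}$ and a decision function $s=w+b$, $w\in\mathcal H$, whose positive values indicate class 1. For OVA, both $f_1$ and $-f_2$ solve this binary problem.

Let $q$ be the fraction of training examples in class 1. Almost surely $q\to2/3$, so we may assume $q\ge1/2$. Divide the objective by $C'\ell$. The constant function $s=1$ then has value $2(1-q)\to2/3$. Since $s(0)\le s(1)+2\|w\|$, any $s$ with $s(1)\le0$ has value at least

$$
\ell\|w\|^2+q\big(1-s(0)\big)+(1-q)\big(1+s(1)\big)\ \ge\ \ell\|w\|^2+1-2\|w\|\ \ge\ 1-\frac1\ell .
$$

For large $\ell$, every minimizer therefore has $s(1)>0$ and risk at least $1/3$. ■

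## 4. Comparison with Earlier Proofs

The original proof is brief in print because it cites the consistency of kernel rules. Table 2 compares the two arguments with that citation unfolded.

| task | Doğan et al. (2016) with Devroye et al. (1996) | present proof |
|---|---|---|
| solve the training problem | derive the dual, bound its gradient, recover the weights; OVA separately | complete one square |
| use the geometry of $\mathbb R^p$ | a covering lemma, its tail version, and a second covering estimate for the variance | the bound (3) and its integral (4) |
| treat discontinuous $\eta$ | approximate by a continuous function of bounded support; split into four terms | restrict the test point to $F$ |
| show that the bias vanishes | use uniform continuity; separate near and far points | dominated convergence |
| treat $d$ classes | needs an extension of the cited binary theorem | vector-valued throughout |
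| obtain almost sure convergence | McDiarmid's inequality | the same |

*Table 2: The steps of the two complete proofs.*

The linearization of van Rooyen et al. (2015) shortens only the first row. For the remaining rows we know of two other routes.

The first is the theorem of Stone (1977). Its proof contains an approximation argument of the same kind. One must then still verify its three conditions for weights with a random denominator and a kernel of unbounded support.

The second is the pointwise approach of Greblicki et al. (1984). It rests on the differentiation theorem for arbitrary measures on $\mathbb R^p$, and hence on Besicovitch's covering theorem. Its almost sure version also assumes an extra logarithmic factor in the bandwidth condition.

The present proof does not move this work into a citation. Lusin's theorem holds in every complete separable metric space and says nothing about kernels, local averages, or dimension. All the geometry is in the count of cubes in Lemma 3.

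## 5. Conclusion

We have proved the universal consistency of the MMR, WW, LLW, ATS, and OVA machines under the original parameter conditions, including the statistical step that was previously cited. The loss function enters only through the number and length of its margin vectors and the identity (2). These properties concern the loss near the origin, whereas Fisher consistency concerns its risk minimizers. This explains why Fisher consistency plays no role in the strongly regularized regime. The same proof applies to every machine of the form (1) with these properties, such as MMR without the sum-to-zero constraint.
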